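# A cubic bound-constrained reformulation of the extended linear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Andreani and Martínez proved that a feasible extended linear complementarity problem (XLCP) with the extended row-sufficiency property is solved by every stationary point of a quartic polynomial under simple bounds. Here the same conclusion is obtained with a cubic polynomial, under a strictly weaker sign condition, at the price of one additional variable for each complementary pair. Three converse results are proved. The sign condition is necessary if all feasible translates of the problem are to have exact reformulations that are regular at infinity, as nonnegative cubics always are. Among nonnegative polynomials in the variables and the right-hand side whose zeros correspond affinely and bijectively to the solutions, degree two is possible only when the ordinary quadratic penalty already works. For the standard linear complementarity problem, this means that the matrix is a P-matrix. Finally, no data-independent cubic complementarity term with such a bijection, valid for all row-sufficient problems, uses fewer variables.

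*AMS classification:* 90C33; 90C30

*Keywords:* Complementarity; Box constrained minimization; Cubic polynomials

## 1. Introduction

Let $M,N\in\mathbb R^{m\times n}$ and let $\mathcal C\subset\mathbb R^m$ be a nonempty polyhedron. The problem XLCP$(M,N,\mathcal C)$ of Mangasarian and Pang [1] asks for $x,y\in\mathbb R^n$ with

$$Mx-Ny\in\mathcal C,\qquad \langle x,y\rangle=0,\qquad x,y\ge0. \tag{1}$$

(Scalar products and norms are Euclidean.) It is *feasible* if $Mx-Ny\in\mathcal C$ for some $x,y\ge0$. The horizontal linear complementarity problem is the case $m=n$, $\mathcal C=\{q\}$, and the standard problem has, in addition, $N=I$.

We write the polyhedron as

$$\mathcal C=\{p\in\mathbb R^m\mid Ap-b=Lz\text{ for some }z\in\mathcal Z\},\qquad \mathcal Z=\mathbb R^\nu_+\times\mathbb R^{\nu'},$$

and put $R(x,y,z)=AMx-ANy-b-Lz$. This covers a description by equations and inequalities, where $z$ is a vector of slacks, and also a parametric description, where $A=I$.

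Mangasarian and Pang [1] and Gowda [2] studied the minimization of $\langle x,y\rangle$ over the feasible region. Gowda showed that its stationary points solve (1) under his extended row-sufficiency property. Building on Ref. [4], Andreani and Martínez [3] removed the general linear constraints. They considered, for arbitrary $\rho>0$,

$$\text{minimize }\ \langle x,y\rangle^2+\rho\|R(x,y,z)\|^2\quad\text{subject to }\ x,y\ge0,\ z\in\mathcal Z. \tag{2}$$

Their main theorem says that the stationary points of (2) solve every feasible problem with Gowda's property. They also observed that this is false for

$$\text{minimize }\ \langle x,y\rangle+\rho\|R(x,y,z)\|^2\quad\text{subject to }\ x,y\ge0,\ z\in\mathcal Z, \tag{3}$$

and they singled out the polynomial form of (2) as its attraction.

Further reformulations are due to Solodov [5], to Fernandes, Friedlander, Guedes and Júdice [6], and to Andreani, Júdice, Martínez and Patrício [7], whose natural merit function is again quartic for linear data. As far as we know, no bound-constrained polynomial reformulation of degree less than four has been shown to have the property of (2) on the whole row-sufficient class.

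In this paper we substitute $x=u+s$, $y=v+s$ and consider

$$\begin{aligned}&\text{minimize}&&\langle u,v\rangle+\sum_{i=1}^n s_i^2(u_i+v_i+s_i)+\rho\|R(u+s,v+s,z)\|^2\\&\text{subject to}&&u,v,s\ge0,\quad z\in\mathcal Z.\end{aligned} \tag{4}$$

The objective is cubic, and $\rho>0$ is still arbitrary. Theorem 2.1 shows that the stationary points of (4) solve every feasible XLCP with a property that we call weak row-sufficiency. This covers all the problems of Ref. [3], as well as problems on which (2) fails.

The other theorems show in which senses this result is best possible. If weak row-sufficiency fails, some feasible translate of the problem has no exact reformulation that is regular at infinity, of any degree (Theorem 2.2). Among the nonnegative polynomial reformulations of Definition 2.3, where the right-hand side counts as a variable, degree two is possible only if (3) itself works (Theorem 2.6). Lastly, suppose that a cubic complementarity term does not depend on the data, serves all row-sufficient problems, and represents each complementary pair exactly once through an affine map. Then it has at least $3n$ variables, the number used in (4) (Theorem 2.7).

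The last step of the proof of Theorem 2.1, a reduction to convex least squares, comes from Ref. [3]. Lemma 2.3 is in the spirit of the theorem of Andronov, Belousov and Shironin [8] that a cubic bounded below on a nonempty polyhedron attains its infimum; see also Klatte [9]. The necessity proofs use the topology of solution sets, whose connectedness was studied by Jones and Gowda [10], among others. They combine a standard deformation argument with the calculus of indicator functions of polyhedra [11].

## 2. Main results

The componentwise product is denoted by $\circ$, the recession cone of $\mathcal C$ by $0^+\mathcal C$, and its dual cone by $(0^+\mathcal C)^*$. Thus

$$0^+\mathcal C=\{p\mid Ap\in L\mathcal Z\},$$

and $w\in(0^+\mathcal C)^*$ exactly when $\langle w,\cdot\rangle$ attains a minimum on $\mathcal C$. For $w\in\mathbb R^m$ we write

$$\alpha=M^Tw,\qquad \beta=-N^Tw.$$

The set of pairs $x,y\ge0$ with $\langle x,y\rangle=0$ is denoted by $\mathcal K$.

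A vector $f\in\mathbb R^m$ is called *feasible* if XLCP$(M,N,\mathcal C+f)$ is feasible. Problems (2)–(4) for this translate are obtained by replacing $b$ with $b+Af$. The number $\rho>0$ is fixed but arbitrary. A point $\xi$ of a convex set $\Omega$ is *stationary* for $P$ on $\Omega$ if $\langle\nabla P(\xi),\eta-\xi\rangle\ge0$ for all $\eta\in\Omega$. By the *zeros* of $P$ we mean its zeros in $\Omega$.

**Definition 2.1.** With respect to $\mathcal C$, the pair $\{M,N\}$ has the *strong*, *extended* or *weak row-sufficiency property* if the corresponding implication holds for every $w\in(0^+\mathcal C)^*$:

$$\begin{aligned}
&\text{strong:}&&\alpha\circ\beta\ge0\ \Rightarrow\ \alpha\le0,\ \beta\le0;\\
&\text{extended:}&&\alpha\circ\beta\ge0\ \Rightarrow\ \alpha\circ\beta=0;\\
&\text{weak:}&&\{i\mid\alpha_i>0\}=\{i\mid\beta_i>0\}\ \Rightarrow\ \alpha\le0,\ \beta\le0.
\end{aligned}$$

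The extended property is that of Gowda [2]. If the two index sets in the last line coincide, then $\alpha\circ\beta\ge0$, with strict inequality on that set. Hence each of the first two properties implies the weak one.

**Theorem 2.1.** *Let $\{M,N\}$ have the weak row-sufficiency property with respect to $\mathcal C$, and let $f\in\mathbb R^m$. Every stationary point $(u,v,s,z)$ of (4) for $\mathcal C+f$ is a global minimizer. It satisfies $s=0$ and $\langle u,v\rangle=0$, and $(u,v,z)$ minimizes $\|R\|$ on $\mathbb R^{2n}_+\times\mathcal Z$. In particular, if $f$ is feasible, then $(u,v)$ solves XLCP$(M,N,\mathcal C+f)$.*

**Proof.** Translation does not change the recession cone, so we may take $f=0$. Put $x=u+s$, $y=v+s$, $r=R(x,y,z)$ and $w=-2\rho A^Tr$. Stationarity in $z$ gives $\langle r,Lh\rangle\le0$ for all $h\in\mathcal Z$. Therefore $w\in(0^+\mathcal C)^*$.

The gradients of $\rho\|R\|^2$ with respect to $x$ and $y$ are $-\alpha$ and $-\beta$. Stationarity in $u,v,s$ thus reads

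$$\alpha_i\le v_i+s_i^2,\quad\text{with equality if }u_i>0, \tag{5}$$

$$\beta_i\le u_i+s_i^2,\quad\text{with equality if }v_i>0, \tag{6}$$

$$\alpha_i+\beta_i\le2s_i(u_i+v_i)+3s_i^2,\quad\text{with equality if }s_i>0. \tag{7}$$

Each index falls in one of three cases.

*Case 1: $s_i>0$.* If $v_i>0$, then $\beta_i>0$ by (6). If $v_i=0$, then $\alpha_i\le s_i^2$ by (5), and the equality in (7) gives $\beta_i\ge2s_i^2>0$. By symmetry, $\alpha_i>0$ as well.

*Case 2: $s_i=0$ and $u_iv_i>0$.* Then $\alpha_i=v_i>0$ and $\beta_i=u_i>0$.

*Case 3: $s_i=0$ and $u_iv_i=0$.* If $u_i=v_i=0$, then (5) and (6) give $\alpha_i,\beta_i\le0$. If $u_i>0=v_i$, then $\alpha_i=0$ by (5), and so $\beta_i\le0$ by (7). The remaining possibility is symmetric. Hence

$$\alpha_i\le0,\qquad\beta_i\le0,\qquad\alpha_ix_i=\beta_iy_i=0. \tag{8}$$

It follows that $\alpha$ and $\beta$ are positive at the same indices, namely those of Cases 1 and 2. By weak row-sufficiency there are no such indices. Thus $s=0$, $\langle u,v\rangle=0$, and (8) holds for every $i$.

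Together with stationarity in $z$, the relations (8) are the optimality conditions for the convex function $\rho\|R\|^2$ on $\mathbb R^{2n}_+\times\mathcal Z$. So the last term of (4) takes its least value, while the other terms, which are nonnegative, vanish. If the problem is feasible, that least value is zero. $\square$

Stationary points of (4) always exist, by the attainment theorem for cubics [8,9]. Under weak row-sufficiency, any one of them either solves the problem or proves that it is infeasible.

**Remark.** The cubic succeeds on problems where the quartic fails. Take

$$M=\begin{pmatrix}0&-1\\0&1\end{pmatrix},\qquad N=I,\qquad\mathcal C=\{(-3,-1)\},$$

with $R=Mx-y+(3,1)$. The pair $x=0$, $y=(3,1)$ is feasible. Here $\alpha=(0,w_2-w_1)$ and $\beta=-w$. If these vectors are positive at the same indices, then $w_1\ge0$, and so $\alpha_2$ and $\beta_2$ cannot both be positive. Hence Theorem 2.1 applies.

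The extended property fails at $w=(-2,-1)$. Moreover, for $\rho=1$ the gradient of the objective of (2) vanishes at $x=(2,1)$, $y=(0,1)$, where $\langle x,y\rangle=1$ and $R=(2,1)$.

We turn to the converse of Theorem 2.1, which holds for a large class of reformulations.

**Definition 2.2.** Let $P:\mathbb R^k\to\mathbb R$ have a locally Lipschitz gradient and be nonnegative on a nonempty polyhedron $\Omega$. It is an *exact reformulation* of an XLCP if all its stationary points on $\Omega$ are zeros and its zero set is homeomorphic to the solution set. It is *regular at infinity* if

$$\langle\nabla P(\xi_j),d\rangle\ge0\quad\text{for all large }j$$

whenever $\xi_j\in\Omega$, $\|\xi_j\|\to\infty$, $\xi_j/\|\xi_j\|\to d$ and $P(\xi_j)$ is bounded.

Functions with bounded level sets are regular at infinity. So is the objective of (2): the linear part of $R$ vanishes at any such $d$, and $\langle x,y\rangle^2$ is nondecreasing in each variable on the orthant. By Lemma 2.3 below, so is every polynomial of degree at most three that is nonnegative on $\Omega$.

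When (2)–(4) are regarded as reformulations, we take $Lz\in L\mathcal Z$ as the variable in place of $z$. This does not affect stationarity, and each solution then corresponds to exactly one zero.

**Theorem 2.2.** *The following statements are equivalent.*

(a) *$\{M,N\}$ has the weak row-sufficiency property with respect to $\mathcal C$.*

(b) *For every feasible $f$ and every stationary point of (4) for $\mathcal C+f$, the pair $(u+s,v+s)$ solves XLCP$(M,N,\mathcal C+f)$.*

(c) *For every feasible $f$, XLCP$(M,N,\mathcal C+f)$ has an exact reformulation that is regular at infinity.*

The proof needs three lemmas.

**Lemma 2.3.** *Let $P$ be a polynomial of degree at most three, nonnegative on a nonempty polyhedron $\Omega$. Then its zero set is a finite union of polyhedra, and $P$ is regular at infinity.*

**Proof.** Suppose that two distinct zeros lie in the relative interior of a face $F$ of $\Omega$. The restriction of $P$ to the line through them has two double roots, so it vanishes identically. Hence the zeros in the relative interior of $F$ form a convex set, and $P$ vanishes on its affine hull $E_F$. The zero set is the union of the polyhedra $E_F\cap F$.

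Now write $\Omega=\{\xi\mid B\xi\ge a\}$, and let $\xi_j,d$ be as in Definition 2.2. Then $Bd\ge0$. The cubic form $\hat P(\xi,\tau)=\tau^3P(\xi/\tau)$ is nonnegative on the cone

$$\hat\Omega=\{(\xi,\tau)\mid B\xi\ge\tau a,\ \tau\ge0\},$$

because the points with $\tau>0$ are dense in it. The vector $\hat d=(d,0)$ belongs to $\hat\Omega$, and $\hat P(\hat d)=\lim P(\xi_j)/\|\xi_j\|^3=0$. Consequently

$$\hat P(\omega+t\hat d)=\hat P(\omega)+t\,\theta(\omega)+t^2\kappa(\omega),$$

where $\theta$ is a quadratic form and $\kappa$ is a linear form. Letting $t\to+\infty$, we see that $\kappa\ge0$ on $\hat\Omega$ and that $\theta\ge0$ on the cone $\hat\Omega_0=\hat\Omega\cap\ker\kappa$.

For $\omega\in\hat\Omega$, let $\omega'$ be its projection on $\hat\Omega_0$. Then $\|\omega'\|\le\|\omega\|$. By Hoffman's theorem [12], the distance to the solution set of a consistent system of linear inequalities is at most a constant times the violation of the system. So $\|\omega-\omega'\|\le c_1\kappa(\omega)$. Since $\theta(\omega')\ge0$, there is a constant $c_2$ such that

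$$\theta(\omega)\ge-c_2\|\omega\|\,\kappa(\omega)\qquad(\omega\in\hat\Omega). \tag{9}$$

Let $t_j$ be the least of $\|\xi_j\|$ and the numbers $(B\xi_j-a)_i/(Bd)_i$ with $(Bd)_i>0$. Then $\xi_j-t_jd\in\Omega$ and $t_j/\|\xi_j\|\to1$. Hence $\omega_j=(\xi_j-t_jd,1)$ lies in $\hat\Omega$ and $\|\omega_j\|=o(t_j)$. By (9),

$$\langle\nabla P(\xi_j),d\rangle=\theta(\omega_j)+2t_j\kappa(\omega_j)\ge(2t_j-c_2\|\omega_j\|)\,\kappa(\omega_j)\ge0$$

for large $j$. $\square$

**Lemma 2.4.** *Let $P$ have a locally Lipschitz gradient, be nonnegative on a nonempty polyhedron $\Omega$, and be regular at infinity. Suppose that all its stationary points are zeros and that its zero set $Z$ is homeomorphic to a finite union of polyhedra. Then $Z$ is nonempty and contractible.*

**Proof.** Put $\Omega_r=\{\xi\in\Omega\mid\|\xi\|\le r\}$ and fix a number $c$. We claim that, for all large $r$, every stationary point of $P$ on $\Omega_r$ with $P\le c$ is a zero.

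Otherwise there are $r_j\to\infty$ and points $\xi_j$ with $P(\xi_j)\le c$ that are stationary on $\Omega_{r_j}$ but not on $\Omega$. For large $j$ the set $\Omega$ meets the interior of the ball, so the ball constraint has a multiplier $\mu_j$. This multiplier must be positive. Thus $\|\xi_j\|=r_j$ and

$$\langle\nabla P(\xi_j)+\mu_j\xi_j,\eta-\xi_j\rangle\ge0\qquad(\eta\in\Omega).$$

Pass to a subsequence with $\xi_j/r_j\to d$. Each inequality defining $\Omega$ either is unaffected by motion along $d$ or has a slack at $\xi_j$ that tends to infinity. So $\eta=\xi_j-d$ belongs to $\Omega$ for large $j$. This gives $\langle\nabla P(\xi_j),d\rangle\le-\mu_j\langle\xi_j,d\rangle<0$, contrary to regularity. The claim is proved.

Taking for $c$ a value of $P$ on $\Omega$ and minimizing over a large $\Omega_r$, we obtain $Z\ne\emptyset$. Since $Z$ is closed and locally contractible, there is a retraction $\pi:U\to Z$ of an open neighborhood $U$ of $Z$ [13, Section IV.8].

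Consider a continuous map from a sphere into $Z$. By convexity it extends to a continuous map $G$ from the ball into $\Omega$. Choose $c$, and then $r$, so large that the claim holds and the compact set $X=\{\xi\in\Omega_r\mid P(\xi)\le c\}$ contains the image of $G$. Let $\Lambda>0$ be a Lipschitz constant of $\nabla P$ on $\Omega_r$, and let $\Phi(\xi)$ be the projection of $\xi-\nabla P(\xi)/\Lambda$ on $\Omega_r$. The map $\Phi$ is continuous and satisfies

$$P(\Phi(\xi))\le P(\xi)-\tfrac{\Lambda}{2}\|\Phi(\xi)-\xi\|^2 .$$

So it maps $X$ into itself. By the claim, its fixed points in $X$ are exactly the points of $X\cap Z$.

Choose $\varepsilon>0$ with $X\cap\{P<\varepsilon\}\subset U$. On the compact set $X\cap\{P\ge\varepsilon\}$, the decrease $P-P\circ\Phi$ is bounded away from zero. Hence some iterate $\Phi^l$ maps $X$ into $U$. The map $\pi\circ\Phi^l\circ G$ sends the ball into $Z$ and extends the given map of the sphere.

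Thus $Z$ is path connected and all its homotopy groups vanish. Being triangulable, it is contractible by Whitehead's theorem. $\square$

If $S$ is a finite union of polyhedra and $\xi\in S$, we write

$$\tan(S,\xi)=\{h\mid\xi+\varepsilon h\in S\text{ for all small }\varepsilon>0\}.$$

This is a finite union of polyhedral cones, and $S$ coincides with $\xi+\tan(S,\xi)$ near $\xi$. The next lemma is stated in the local form needed for Theorem 2.6.

**Lemma 2.5.** *Let $(\bar x,\bar y)\in\mathcal K$, and put*

$$\mathcal K'=\tan(\mathcal K,(\bar x,\bar y)),\qquad\mathcal O'=\tan(\mathbb R^{2n}_+,(\bar x,\bar y)),\qquad J=\{i\mid\bar x_i=\bar y_i=0\}.$$

*Let $\mathcal C'$ be a nonempty polyhedron. Suppose that*

$$S(f)=\{(x,y)\in\mathcal K'\mid Mx-Ny\in\mathcal C'+f\}$$

*is nonempty and contractible whenever $Mx-Ny\in\mathcal C'+f$ has a solution in $\mathcal O'$. Let $w\in(0^+\mathcal C')^*$ satisfy $\alpha\circ\bar x=\beta\circ\bar y=0$, and $\alpha_i>0\Leftrightarrow\beta_i>0$ for $i\in J$. Then $\alpha\le0$ and $\beta\le0$.*

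**Proof.** Write $[S]$ for the indicator function of $S$. On the span of the indicators of polyhedra there is a linear functional $\chi$, the Euler characteristic, that equals $1$ on the indicator of each nonempty polyhedron [11, Section I.7]. It also equals $1$ on the indicator of a contractible finite union of polyhedra. Indeed, inclusion–exclusion identifies this value with the Euler characteristic of the nerve of the covering, and the nerve is homotopy equivalent to the union.

The set $\mathcal K'$ is a product of $n$ planar sets. For $i\notin J$, the factor is a coordinate axis on which $\alpha_ix_i+\beta_iy_i$ vanishes. For $i\in J$, its indicator is

$$[\mathbb R_+\times\{0\}]+[\{0\}\times\mathbb R_+]-[\{(0,0)\}].$$

Expanding the product gives $[\mathcal K']=\sum_F\sigma_F[F]$, with $3^{|J|}$ polyhedral cones $F$ and signs $\sigma_F=\pm1$.

For a polyhedral cone $F$, define the nonempty polyhedron

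$$\Gamma(F)=\{Mx-Ny-p\mid(x,y)\in F,\ p\in\mathcal C'\}.$$

Multiply the expansion by the indicator of $\{(x,y)\mid Mx-Ny\in\mathcal C'+f\}$ and apply $\chi$. The result is $\chi([S(f)])=\sum_F\sigma_F[\Gamma(F)](f)$. The left side is $1$ for $f\in\Gamma(\mathcal O')$, by hypothesis. It is $0$ for other $f$, because $\mathcal K'\subset\mathcal O'$. Therefore

$$[\Gamma(\mathcal O')]=\sum_F\sigma_F[\Gamma(F)]. \tag{10}$$

Let $H=\{f\mid\langle w,f\rangle\ge t\}$, and apply to (10) the linear functional $g\mapsto\chi(g)-\chi(g\,[H])$. For large $t$, its value on each indicator in (10) is $1$ if $\langle w,\cdot\rangle$ is bounded above on the polyhedron, and $0$ otherwise.

Since $\langle w,\cdot\rangle$ is bounded below on $\mathcal C'$, it is bounded above on $\Gamma(F)$ exactly when $\langle\alpha,x\rangle+\langle\beta,y\rangle\le0$ on $F$. The right side of (10) therefore yields

$$\prod_{i\in J}\bigl(\mathbf 1_{\alpha_i\le0}+\mathbf 1_{\beta_i\le0}-1\bigr).$$

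Every factor is $\pm1$, so the left side cannot yield $0$. Hence $\langle\alpha,x\rangle+\langle\beta,y\rangle\le0$ on $\mathcal O'$, which contains $\mathbb R^{2n}_+$. $\square$

**Proof of Theorem 2.2.** Theorem 2.1 shows that (a) implies (b).

Assume (b), and take a stationary point of (4) for a feasible $f$. Since $(u+s,v+s)$ is complementary, $s=0$ and $\langle u,v\rangle=0$. The vector $z$ minimizes the convex function $\|R(u,v,\cdot)\|^2$, whose minimum is zero. So the stationary point is a zero, and (4) is an exact reformulation. Lemma 2.3 gives (c).

Assume (c). By Lemma 2.4, the solution set is nonempty and contractible for every feasible $f$. Lemma 2.5, with $\bar x=\bar y=0$ and $\mathcal C'=\mathcal C$, gives (a). $\square$

We next ask whether the degree can be lowered again. The objectives of (2), (3) and (4) have degrees four, two and three even when $f$ is counted among the variables. The following definition keeps this way of counting. It allows any number of auxiliary variables and any dependence on $M$, $N$ and $\mathcal C$.

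**Definition 2.3.** A *uniform reformulation* for $(M,N,\mathcal C)$ consists of a nonempty polyhedron $\Omega\subset\mathbb R^k$, a polynomial $P(\xi,f)$ nonnegative on $\Omega\times\mathbb R^m$, and an affine map $T(\xi,f)$, with the following properties.

1. For every $f$, the map $T(\cdot,f)$ sends the zeros of $P(\cdot,f)$ bijectively onto the solutions of XLCP$(M,N,\mathcal C+f)$.
2. For every feasible $f$, all stationary points of $P(\cdot,f)$ on $\Omega$ are zeros.

Its *degree* is the total degree of $P$.

**Theorem 2.6.** *A uniform reformulation of degree at most three exists if and only if $\{M,N\}$ has the weak row-sufficiency property with respect to $\mathcal C$. Moreover, the following statements are equivalent.*

(a) *$\{M,N\}$ has the strong row-sufficiency property with respect to $\mathcal C$.*

(b) *Problem (3) is a uniform reformulation.*

(c) *There is a uniform reformulation of degree at most two.*

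**Proof.** Under the weak property, (4) is a uniform reformulation by Theorem 2.1. The converse follows from Lemma 2.3 and Theorem 2.2, together with the following observation. An affine bijection between finite unions of polyhedra is a homeomorphism, because its inverse is affine on each of finitely many closed pieces.

Assume (a). At a stationary point of (3), define $w\in(0^+\mathcal C)^*$ as in Theorem 2.1. Then $\alpha_i\le y_i$, with equality if $x_i>0$, and $\beta_i\le x_i$, with equality if $y_i>0$. These relations imply $\alpha\circ\beta\ge0$, so $\alpha,\beta\le0$. If $x_i>0$, it follows that $y_i=\alpha_i=0$. Likewise, $y_i>0$ implies $x_i=\beta_i=0$. Thus $\langle x,y\rangle=0$ and (8) holds for all $i$. The last step of the proof of Theorem 2.1 now gives (b). Clearly (b) implies (c).

Assume (c), and let $w\in(0^+\mathcal C)^*$ satisfy $\alpha\circ\beta\ge0$. Put $\bar x_i=1$ if $\alpha_i=0<\beta_i$, put $\bar y_i=1$ if $\beta_i=0<\alpha_i$, and let all other components of $\bar x,\bar y$ be zero. Let $\bar p$ minimize $\langle w,\cdot\rangle$ on $\mathcal C$, and set

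$$\mathcal C'=\tan(\mathcal C,\bar p),\qquad\bar f=M\bar x-N\bar y-\bar p.$$

Then $(\bar x,\bar y)\in\mathcal K$, and $w$ satisfies the conditions imposed on it in Lemma 2.5. So (a) will follow once we verify the hypothesis of that lemma on the sets $S(f)$.

Let $Z$ be the zero set of $P$ in $\Omega\times\mathbb R^m$, and let

$$\mathcal S=\{(x,y,f)\mid(x,y)\in\mathcal K,\ Mx-Ny-f\in\mathcal C\}.$$

Both are finite unions of polyhedra, and $(\xi,f)\mapsto(T(\xi,f),f)$ is an affine homeomorphism of $Z$ onto $\mathcal S$. Let $(\bar\xi,\bar f)$ be the preimage of $(\bar x,\bar y,\bar f)$. Near these points the two sets coincide with translates of their tangent cones. Hence the linear part of the map sends $\tan(Z,(\bar\xi,\bar f))$ homeomorphically onto

$$\tan(\mathcal S,(\bar x,\bar y,\bar f))=\{(x,y,f)\mid(x,y)\in S(f)\},$$

and it preserves the last component.

The point $(\bar\xi,\bar f)$ minimizes $P$ and $f$ is unconstrained. Therefore

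$$P(\bar\xi+h,\bar f+f)=\langle g,h\rangle+Q(h,f), \tag{11}$$

where $Q$ is a quadratic form and $\langle g,\cdot\rangle\ge0$ on $\mathcal T=\tan(\Omega,\bar\xi)$. Put $D=\{h\in\mathcal T\mid\langle g,h\rangle=0\}$. By (11), $Q\ge0$ on $D\times\mathbb R^m$, and

$$\tan(Z,(\bar\xi,\bar f))=\{(h,f)\mid h\in D,\ Q(h,f)=0\}.$$

Thus $S(f)$ is homeomorphic to the zero set of $Q(\cdot,f)$ in $D$.

Suppose that $Mx-Ny\in\mathcal C'+f$ has a solution in $\mathcal O'$. Then $\bar f+\varepsilon f$ is feasible for all small $\varepsilon>0$. Let $h$ be stationary for $Q(\cdot,f)$ on $D$, and put $\gamma=\nabla_hQ(h,f)$. Since $D$ is a cone, $\langle\gamma,h\rangle=0$ and $\langle\gamma,\cdot\rangle\ge0$ on $D$.

The gradient of $P(\cdot,\bar f+\varepsilon f)$ at $\bar\xi+\varepsilon h$ is $g+\varepsilon\gamma$, which is orthogonal to $h$. Take a finite set of generators of $\mathcal T$. Each of them either lies in $D$ or has a positive scalar product with $g$. So $\langle g+\varepsilon\gamma,\cdot\rangle\ge0$ on $\mathcal T$ for small $\varepsilon$. Since $\Omega\subset\bar\xi+\mathcal T$, the point $\bar\xi+\varepsilon h\in\Omega$ is stationary for $P(\cdot,\bar f+\varepsilon f)$. It is therefore a zero, and (11) gives $Q(h,f)=0$.

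Lemmas 2.3 and 2.4 now apply to $Q(\cdot,f)$ on $D$. They show that $S(f)$ is nonempty and contractible, as required. $\square$

The last theorem concerns the additional variables. The first two terms of (4) do not depend on the data and involve $3n$ variables. Their zeros are mapped bijectively onto $\mathcal K$ by $(u,v,s)\mapsto(u+s,v+s)$.

**Theorem 2.7.** *Let $\varphi$ be a polynomial of degree at most three, nonnegative on a polyhedron $\Omega\subset\mathbb R^k$. Let $T:\mathbb R^k\to\mathbb R^{2n}$ be an affine map that sends the zeros of $\varphi$ bijectively onto $\mathcal K$. Suppose that, for every feasible XLCP$(M,N,\{q\})$ with $m=1$ and the extended row-sufficiency property, each stationary point on $\Omega$ of*

$$\varphi(\xi)+\rho\,(Mx-Ny-q)^2,\qquad(x,y)=T\xi, \tag{12}$$

*is mapped by $T$ to a solution. Then $k\ge3n$.*

**Proof.** We first construct a simplex of zeros on which $\nabla\varphi$ takes $n$ linearly independent values. By Lemma 2.3, $\mathcal K$ is a finite union of polyhedra on each of which the inverse $\psi$ of the given bijection is affine.

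Call $(e_1,\dots,e_n)$ a *selection* if each $e_j$ is the unit vector of $\mathbb R^{2n}$ corresponding to either $x_j$ or $y_j$. For a selection, put

$$p_0=0,\qquad p_j=\varepsilon e_1+\varepsilon^2e_2+\dots+\varepsilon^je_j.$$

One of the polyhedra contains $p_n$ for a sequence of values $\varepsilon\downarrow0$. Each of its defining inequalities, evaluated at $p_n$, has the form $c_0+c_1\varepsilon+\dots+c_n\varepsilon^n\ge0$. The first nonzero coefficient, if there is one, must be positive. So all truncations of this polynomial are nonnegative for small $\varepsilon$, and the polyhedron contains $p_0,\dots,p_n$. We may therefore fix $\varepsilon>0$ such that $\psi$ is affine on the simplex with vertices $p_0,\dots,p_n$ for all $2^n$ selections.

We now choose a selection inductively. Given $e_1,\dots,e_{j-1}$, the two choices of $e_j$ give two zeros $\psi(p_j)$. Their midpoint is not a zero, because its image under $T$ has $x_j,y_j>0$. The restriction of $\varphi$ to the line through them is thus a nonzero polynomial of degree at most three, and it cannot have two double roots. Choose $e_j$ so that $\xi_j=\psi(p_j)$ is a simple root, and call the other zero $\xi_j'$. Then

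$$\langle\nabla\varphi(\xi_j),\xi_j'-\xi_j\rangle\ne0.$$

For $l<j$, the segments from $\xi_l$ to $\xi_j$ and from $\xi_l$ to $\xi_j'$ consist of zeros. Hence

$$\langle\nabla\varphi(\xi_l),\xi_j'-\xi_j\rangle=0\qquad(l<j).$$

This triangular system shows that $\nabla\varphi(\xi_1),\dots,\nabla\varphi(\xi_n)$ are linearly independent. Let $\Delta$ be the simplex with vertices $\psi(0),\xi_1,\dots,\xi_n$. It consists of zeros.

The relative interior of $\Delta$ lies in the relative interior of one face of $\Omega$. So the cone $\mathcal T=\tan(\Omega,\xi)$ is the same at all its points. Fix a finite set of generators of $\mathcal T$. For each generator $h$, the polynomial $\xi\mapsto\langle\nabla\varphi(\xi),h\rangle$ is nonnegative on the relative interior of $\Delta$. Let $V$ be the span of the generators for which it vanishes identically on $\Delta$. Then $V$ is orthogonal to the $n$ independent gradients, so $\dim V\le k-n$.

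Choose $\bar\xi$ in the relative interior of $\Delta$ at which the polynomials of all the other generators are positive. Every $h\in\mathcal T$ orthogonal to $\nabla\varphi(\bar\xi)$ then belongs to $V$. In particular, $V$ contains all directions parallel to $\Delta$. If $T_0$ is the linear part of $T$, it follows that $e_1,\dots,e_n\in T_0V$.

Suppose that $k<3n$. Then $\dim T_0V<2n$, so some nonzero $(a,c)\in\mathbb R^n\times\mathbb R^n$ is orthogonal to $T_0V$. Changing its sign if necessary, we may assume that it has a positive component. Orthogonality to $e_1,\dots,e_n$ gives $a\circ c=0$.

Take $M=a^T$, $N=-c^T$ and $q>0$. This problem is feasible and has the extended row-sufficiency property. The point $T\bar\xi$ lies in the span of $e_1,\dots,e_n$, so it satisfies $Mx-Ny=0$ and is not a solution. The gradient of (12) at $\bar\xi$ is

$$\nabla\varphi(\bar\xi)-2\rho q\,T_0^T(a,c).$$

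It is orthogonal to $V$. For small $q$, it has a positive scalar product with each of the other generators of $\mathcal T$. Hence $\bar\xi$ is stationary, a contradiction. $\square$

For the horizontal problem, $(0^+\mathcal C)^*=\mathbb R^n$, and the extended property is the usual row sufficiency of the pair. The cubic problem becomes

$$\begin{aligned}&\text{minimize}&&\langle u,v\rangle+\sum_{i=1}^ns_i^2(u_i+v_i+s_i)+\rho\|Mu-Nv+(M-N)s-q\|^2\\&\text{subject to}&&u,v,s\ge0.\end{aligned} \tag{13}$$

**Corollary 2.8.** *Let $M,N\in\mathbb R^{n\times n}$ form a row-sufficient pair. If the horizontal problem is feasible, every stationary point of (13) has $s=0$ and gives a solution $(u,v)$. The least degree of a uniform reformulation is at most two if*

$$M^Tw\circ N^Tw\le0\ \Rightarrow\ M^Tw=N^Tw=0\qquad(w\in\mathbb R^n), \tag{14}$$

*and it is exactly three otherwise. In particular, if $N=I$ and $M$ is row sufficient but not a P-matrix, the least degree is three.*

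**Proof.** Applying Definition 2.1 to both $w$ and $-w$, we see that the strong property is equivalent to (14). For $N=I$, condition (14) says that $w\circ M^Tw\le0$ only for $w=0$, which characterizes P-matrices [14, Theorem 3.3.4]. The assertions follow from Theorems 2.1 and 2.6. $\square$

**Remark.** The lower bound on the degree depends on the conditions of Definition 2.3. Let $N=I$. If $M$ is skew-symmetric, the classical function $\|Mx-y-q\|^2+\langle q,x\rangle^2$ on $x,y\ge0$ is an exact quadratic reformulation for each feasible $q$, but its total degree in $(x,y,q)$ is four. If $M$ is symmetric and positive semidefinite, one can minimize $\frac12\langle x,Mx\rangle-\langle q,x\rangle$ on $x\ge0$, but this function takes negative values for some $q$. Theorem 2.6 does not exclude constructions of these kinds.

## 3. Conclusions

Between the quadratic problem (3), which can fail on row-sufficient problems, and the quartic problem (2) lies the cubic problem (4). It has simple bounds only, works for every $\rho>0$, and applies to a strictly larger class than the quartic. It succeeds on all feasible translates of an XLCP whenever any exact reformulations that are regular at infinity do so.

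Within the class of uniform reformulations, its degree cannot be lowered unless (3) already suffices. Among the data-independent cubic terms of Theorem 2.7, its number of variables is the least possible. These results concern stationary points only. Whether the lower degree compensates in computation for the $n$ additional variables is a question for numerical study.
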